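# Uniform Convergence of Interpolators Beyond Gaussian Data: The Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian features, Koehler, Zhou, Sutherland and Srebro (2021) bound the risk of all interpolators in a class of Gaussian width $W$ by $W^2/n$, with leading constant one and in any dimension. We determine how far this extends to features with i.i.d. coordinates. For every sub-Gaussian coordinate law, the optimal constant for predictors with arbitrary training error is the best constant $\kappa$ in a one-dimensional entropy inequality. The bound for interpolators keeps the constant one if and only if $\kappa=1$. This excludes uniform features, and admits symmetric two-component Gaussian mixtures up to an exact separation threshold. For random signs the optimal constant is $1/\log 2$. As a consequence, we obtain the sharp dimension-free form of Gordon's escape theorem for sign matrices.

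## 1 Introduction

Constants matter in interpolation learning. Under benign overfitting (Bartlett et al., 2020), the risk of an interpolator tends to the noise level, and a bound that loses a constant factor cannot prove this. Koehler et al. (2021) gave a uniform convergence bound with no such loss. It covers arbitrary classes in arbitrary dimension, which their application to basis pursuit needs, since there $d=e^{\omega(n)}$. Their proof requires Gaussian features, and they propose removing this assumption along the lines of Oymak and Tropp (2018).

Existing bounds for general classes give up either the constant or the freedom in dimension. Chaining works in every dimension, but has an unspecified constant (Mendelson et al., 2007; Jeong et al., 2022). Universality theorems keep the constant, but tie $d$ to $n$ (Oymak and Tropp, 2018; Han and Shen, 2023). To our knowledge, the optimal dimension-free constant was not known for any non-Gaussian i.i.d. design.

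In this work, we prove a generalization bound whose constant $\kappa$ is an explicit functional of the coordinate law (Theorem 1). We then show that $\ell_1$ balls rule out every smaller constant (Theorem 2). Section 4 evaluates $\kappa$ for dense and sparse signs. Section 5 characterizes the laws for which the Gaussian bound survives.

## 2 Problem Formulation

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. The letters $G,H,g$ denote independent standard Gaussians of the appropriate dimensions. We use two versions of Gaussian width:
$$\omega(T)=\mathbb E\sup_{\theta\in T}\langle G,\theta\rangle,\qquad W(T)=\mathbb E\sup_{\theta\in T}|\langle G,\theta\rangle|.$$
A covariance split $\Sigma=\Sigma_1\oplus\Sigma_2$ is a sum of positive semidefinite matrices with orthogonal ranges.

**Data model.** Let $\mu$ be a sub-Gaussian law with mean zero and variance one, and let $z\sim\mu$. We observe
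$$Y=Xw^*+\sigma\zeta,\qquad X=Z\Sigma^{1/2}\in\mathbb R^{n\times d},\qquad Z_{ij}\overset{iid}{\sim}\mu. \tag{1}$$
Here $\sigma\ge0$, and the $\zeta_i$ are i.i.d. and independent of $Z$, with $\mathbb E\zeta_i^2=1$ and $\mathbb E\zeta_i^4\le\tau$. They need not be centered. The empirical and population losses are
$$\hat L(w)=\tfrac1n\|Y-Xw\|^2,\qquad L(w)=\sigma^2+\|w-w^*\|_\Sigma^2 .$$

**The Gaussian bound.** Up to lower-order terms, Theorem 1 of Koehler et al. (2021) states that Gaussian data satisfy
$$\sup_{w\in\mathcal K,\ \hat L(w)=0}L(w)\le c\,\frac{W(\Sigma^{1/2}\mathcal K)^2}{n}\tag{$\star$}$$
with $c=1$. Zhou et al. (2021) extend this, still with $c=1$, to all $w\in\mathcal K$:
$$\sqrt{L(w)}\le\sqrt{\hat L(w)}+\sqrt{c/n}\;W(\Sigma^{1/2}\mathcal K).\tag{$\star\star$}$$
Given $\mu$, we ask for the smallest $c$ that works for all dimensions, classes and noise laws.

## 3 Generic Guarantee and Matching Lower Bound

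**Definition 1.** Write $m(\nu)$ and $\operatorname{sd}(\nu)$ for the mean and standard deviation of a law $\nu$ on $\mathbb R$. Let $\kappa=\kappa(\mu)$ be the smallest number such that
$$m(\nu)^2+\big(1-\operatorname{sd}(\nu)\big)_+^2\le 2\kappa\,\mathrm{KL}(\nu\|\mu)\tag{2}$$
whenever the relative entropy is finite.

We always have $1\le\kappa<\infty$ (Lemma 1). The left side of (2) is at most the squared quadratic Wasserstein distance between $\nu$ and $\mu$ (Gelbrich, 1990). So (2) is a weak form of the transportation inequality of Talagrand (1996), and $\kappa=1$ for the Gaussian law.

**Theorem 1 (Main generalization bound).** *There is a sequence $\beta_n\to0$, depending only on $\mu$ and $\tau$, with the following property. Under (1), take any $d$, any compact $\mathcal K$ and any split $\Sigma=\Sigma_1\oplus\Sigma_2$. With probability at least $1-\beta_n$, every $w\in\mathcal K$ satisfies*
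$$\Big(1-\beta_n-\sqrt{\tfrac{\kappa\operatorname{rank}\Sigma_1}{n}}\Big)\sqrt{L(w)}\le\sqrt{\hat L(w)}+\sqrt{\tfrac\kappa n}\Big(W(\Sigma_2^{1/2}\mathcal K)+\|w^*\|_{\Sigma_2}\Big).$$

We call $c$ *valid for $(\star\star)$* if this theorem holds for every $\tau$ with $c$ in place of $\kappa$. We call it *valid for $(\star)$* if the same is true when only interpolators are considered.

**Theorem 2 (Lower bound).** *Let $\Sigma=I$ and $w^*=0$.*

*(a) For each $0<c<\kappa$ there are $\alpha,\eta>0$ and a bounded noise law such that, if $\mathcal K$ is the unit $\ell_1$ ball in dimension $\lceil e^{\alpha n}\rceil$, then with probability tending to one some $w\in\mathcal K$ has*
$$\sqrt{L(w)}\ge\sqrt{\hat L(w)}+\sqrt{c/n}\;W(\mathcal K)+\eta .$$

*(b) If $\kappa>1$, there are $\eta>0$, a bounded noise law and norm balls $\mathcal K_n$ of bounded Euclidean radius such that, with probability tending to one, some interpolator $w\in\mathcal K_n$ has $L(w)\ge(1+\eta)W(\mathcal K_n)^2/n$.*

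*If $\mu$ is symmetric, the noise can be taken uniform on $\{\pm\sigma\}$.*

Thus $\kappa$ is the smallest constant valid for $(\star\star)$, and the constant one is valid for $(\star)$ exactly when $\kappa=1$.

Theorem 1 follows from a version of the inequality of Gordon (1988). Let $A=[\,\zeta\ \ Z\,]\in\mathbb R^{n\times(d+1)}$.

**Theorem 3 (Restricted singular values).** *Fix $\varepsilon>0$. For every nonempty subset $T$ of the unit sphere of $\mathbb R^{d+1}$,*
$$\inf_{\theta\in T}\|A\theta\|\ge(1-\varepsilon)\sqrt n-\sqrt\kappa\,\omega(T)$$
*with probability tending to one as $n\to\infty$, uniformly in $d$ and $T$.*

**Relationship to Oymak and Tropp (2018).** They obtain the constant one with an additive error $o(\sqrt d)$, in a regime where $n$ is at least proportional to $d$. We use their idea of replacing only the columns that carry small coordinates by Gaussians. In their regime, a union bound over the remaining columns costs almost nothing. In ours, the choice of those columns contributes at leading order.

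**Relationship to Webb and Lynch-Davies (2026).** They find sharp leading constants for the extreme singular values of matrices with independent sub-Gaussian rows. This corresponds to taking the whole sphere, where the constant for signs is one. We show next that it is larger for general subsets.

## 4 Application: Sign Features

**Corollary 1 (Signs).** *Let $\mu$ be uniform on $\{\pm1\}$.*

*(a) The smallest constant valid for $(\star)$ is $\kappa=1/\log2\approx1.443$. It is attained with standard Gaussian noise, $\Sigma=I$, and an $\ell_1$ ball containing $w^*$.*

*(b) Fix $\varepsilon>0$. In any dimension, if $T\subseteq S^{d-1}$ has $\omega(T)^2\le(\log2-\varepsilon)n$, then $\ker Z$ misses $T$ with probability tending to one. No larger number can replace $\log 2$.*

The extremal example is a duplicated column. Among slightly more than $2^n$ columns, one equals the column carrying the signal. Moving the weight there creates squared error $2\|w^*\|^2$, whereas $W^2/n\approx2\log2\,\|w^*\|^2$. The corollary says that no class does worse.

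**Corollary 2 (Sparse signs).** *Let $0<p\le1/4$. Suppose $z=\pm p^{-1/2}$ with probability $p/2$ each, and $z=0$ otherwise. The smallest constant valid for $(\star)$ is*
$$\kappa=\frac1{2\log(1/(1-p))}.$$

**Relationship to previous counterexamples.** Zhou et al. (2023) show that the Gaussian bound can fail when the coordinates share a random scale. Our coordinates are i.i.d. Barzilai and Shamir (2026) prove benign overfitting for $\ell_p$ norms, $p>1$, with independent sub-Gaussian coordinates. They also show that basis pursuit can be inconsistent once every sign pattern appears as a column. Our example in Corollary 1 uses the same event. Their results concern the minimum-norm interpolator and do not determine the constant in $(\star)$.

## 5 Application: Laws with Constant One

Let $\varphi$ be the standard normal density, and let $\varphi_t$ be the density of $\sqrt t\,z+\sqrt{1-t}\,g$.

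**Theorem 4 (Characterization).** *The constant one is valid for $(\star)$ if and only if*
$$\sup_x\frac{\varphi_t(x)}{\varphi(x)}\le\frac{e^{-t/2}}{\sqrt{1-t}}\qquad\text{for all }t\in(0,1).\tag{3}$$

**Corollary 3.** *(a) Condition (3) forces $\mathbb Ez^3=0$ and $2\le\mathbb Ez^4\le3$. In particular it fails for the uniform law, whose fourth moment is $9/5$.*

*(b) For $0\le p\le1$, the mixture $\frac12N(\sqrt p,1-p)+\frac12N(-\sqrt p,1-p)$ satisfies (3) if and only if $p\le1/\sqrt2$.*

The Gaussian bound therefore holds in every dimension for some bimodal features, yet fails for features uniform on a cube.

## 6 Proof Sketches

**Proof sketch of Theorem 2.** Among roughly $e^{n\mathrm{KL}(\nu\|\mu)}$ columns, one looks like a sample from $\nu$. The $\ell_1$ ball can select it at a width of about $\sqrt{2n\mathrm{KL}(\nu\|\mu)}$. For the worst noise level, the resulting gap $\sqrt L-\sqrt{\hat L}$ is the square root of the left side of (2).

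**Proof sketch of Theorem 3.** We treat three successively larger families of sets.

1. For vectors of bounded sparsity, the entropies of the selected indices form a submodular function. It determines an order in which to reveal the selected columns, and we apply (2) in that order. A second moment argument shows that the Gaussian width covers the total cost. This uses the greedy rule of Edmonds (1970), and parallels the reduction to chains in Bolthausen and Kistler (2006).
2. For sets of size $e^{O(n)}$, each vector is close to a sparse vector plus a flat one. We make the design Gaussian on the flat part and apply the Gaussian Minmax Theorem.
3. An arbitrary set is covered by $e^{O(n)}$ cells, so small that the width of the centers and the width within cells add. Inside a cell we test against a flat dual vector, as Barzilai and Shamir (2026) do for minimum-norm problems, and compare with a Gaussian in convex order.

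## 7 Discussion

For i.i.d. coordinates, a one-dimensional inequality decides whether the bound of Koehler et al. (2021) keeps its constant. Three questions remain open. We give no useful rate for $\beta_n$. For a general law with $\kappa>1$, we determine the best constant in $(\star\star)$ but only place that of $(\star)$ in $(1,\kappa]$. Finally, Theorem 2 chooses the noise law, which need not be centered when $\mu$ is asymmetric. Restricting to Gaussian noise might lower the constant for some laws, though not for signs.

## References

- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- Barzilai, Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Bolthausen, Kistler (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.
- Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
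- Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Gelbrich (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- Han, Shen (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51.
- van Handel (2025). On the subgaussian comparison theorem. Preprint.
- Jeong, Li, Plan, Yılmaz (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- Mendelson, Pajor, Tomczak-Jaegermann (2007). Reconstruction and subgaussian operators in asymptotic geometric analysis. *GAFA* 17.
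- Oymak, Tropp (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
- Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- Webb, Lynch-Davies (2026). Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.
- Zhou, Dai, Koehler, Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
- Zhou, Koehler, Sutherland, Srebro (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

## Appendices

Appendix A collects tools. Appendix B proves Theorems 3 and 1, and Appendix C proves Theorem 2. Appendix D proves the results of Sections 4 and 5.

Below, "w.h.p." means with probability tending to one as $n\to\infty$. The rate may depend on $\mu$, $\tau$ and the parameters declared fixed, but never on $d$ or on the set considered.

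## A Preliminaries

We use four known results.

**(F1) Gaussian concentration.** If $f$ is $r$-Lipschitz, then $\mathbb Ee^{\lambda(f(G)-\mathbb Ef(G))}\le e^{\lambda^2r^2/2}$ for all real $\lambda$.

**(F2) Stability of Gaussian maxima** (Chatterjee, 2005). Let $U,V$ be centered Gaussian vectors indexed by a finite set $S$. If $|\mathbb E(U_a-U_b)^2-\mathbb E(V_a-V_b)^2|\le\gamma$ for all $a,b$, then $|\mathbb E\max U-\mathbb E\max V|\le\sqrt{\gamma\log|S|}$.

**(F3) Majorizing measures** (Talagrand, 2014). There is an absolute constant $C_0$ such that every finite $T$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ and $\sum_{j\ge0}2^{j/2}\operatorname{dist}(\theta,T_j)\le C_0\,\omega(T)$ for all $\theta\in T$.

**(F4) Gaussian Minmax Theorem** (the variant in Appendix A of Koehler et al., 2021). Let $\Gamma$ be a standard Gaussian $n\times d$ matrix. For finitely many pairs $(v_a,y_a)\in\mathbb R^d\times\mathbb R^n$ and any $x$,
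$$\mathbb P\Big(\min_a\|\Gamma v_a+y_a\|<x\Big)\le2\,\mathbb P\Big(\min_a\big\{\big\|\,\|v_a\|g+y_a\big\|-\langle H,v_a\rangle\big\}\le x\Big).$$

We also need the following identity, for $m\in\mathbb R$ and $s\ge0$:
$$\sup_{r\in\mathbb R}\Big\{\sqrt{1+r^2}-\sqrt{(r-m)^2+s^2}\Big\}=\sqrt{m^2+(1-s)_+^2}.\tag{4}$$
The upper bound is the triangle inequality in the plane. For equality, take $r=m/(1-s)$ if $s<1$, and let $r\to\pm\infty$ otherwise.

**Lemma 1.** *We have $1\le\kappa<\infty$, and $\mathbb Ee^{\lambda z}\le e^{\kappa\lambda^2/2}$ for all $\lambda$.*

*Proof.* Recall the Gibbs principle, $\log\mathbb E_\mu e^f=\sup_\nu\{\mathbb E_\nu f-\mathrm{KL}(\nu\|\mu)\}$. For some $C$ we have $\mathbb Ee^{\lambda z}\le e^{C\lambda^2/2}$ for all $\lambda$, and $\mathbb Ee^{\lambda(1-z^2)}\le e^{C\lambda^2/2}$ for $\lambda\ge0$. Hence $m(\nu)^2$ and $(1-\mathbb E_\nu z^2)_+^2$ are both at most $2C\,\mathrm{KL}(\nu\|\mu)$. Since
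$$1-\operatorname{sd}(\nu)\le(1-\mathbb E_\nu z^2)_++|m(\nu)|,$$
$\kappa$ is finite. Next, (2) gives $\log\mathbb Ee^{\lambda z}\le\sup_m\{\lambda m-m^2/2\kappa\}=\kappa\lambda^2/2$. Letting $\lambda\to0$ shows $\kappa\ge1$. ∎

**Lemma 2 (Replacing rows).** *Given $M,K,\varepsilon>0$, there are $\beta,\eta>0$ and $m\in\mathbb N$ with the following property. Let $|S|\le e^{Mn}$, and let $\ell,\ell'$ be nonnegative random functions on $S$ with second moment at most $K$ at each point. Suppose*
$$\big|\mathbb Ee^{-\beta\sum_a\ell(\theta^a)}-\mathbb Ee^{-\beta\sum_a\ell'(\theta^a)}\big|\le\eta\tag{5}$$
*for all lists of at most $m$ points $\theta^a\in S$. Put $\Phi=\min_\theta\frac1n\sum_{i\le n}\ell_i(\theta)$ for i.i.d. copies $\ell_i$, and define $\Phi'$ likewise. Then $|\mathbb E\Phi-\mathbb E\Phi'|\le\varepsilon$, and both variances are at most $K/n$.*

*Proof.* Resampling $\ell_i$ increases $\Phi$ by at most $1/n$ times the new copy evaluated at the old minimizer. The Efron–Stein inequality gives the variance bound.

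Take $\beta=4M/\varepsilon$. Then $\Phi$ is within $\varepsilon/4$ of $-\frac1{\beta n}\log\sum_\theta e^{-\beta\sum_i\ell_i(\theta)}$, and likewise for $\Phi'$. Replace the $\ell_i$ by the $\ell_i'$ one at a time. Given the other copies, one replacement changes the expectation by $\frac1{\beta n}|\mathbb E\log V-\mathbb E\log V'|$. Here $V=\sum_\theta\pi(\theta)e^{-\beta\ell(\theta)}$ for a probability vector $\pi$, and $V'$ uses $\ell'$ and the same $\pi$.

By Jensen's inequality, $\mathbb E\log^2V\le\beta^2K$. So truncating $-\log V$ at a level $R$ changes its mean by at most $\beta^2K/R$, and the same holds for $V'$. The function $\min(-\log v,R)$ is a uniform limit of polynomials on $[0,1]$. By (5), the first $m$ moments of $V$ and $V'$ agree within $\eta$. Choosing $R$, then $m$, then $\eta$ makes $|\mathbb E\log V-\mathbb E\log V'|\le\beta\varepsilon/2$ for every $\pi$. Summing over the $n$ replacements proves the claim. ∎

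Sub-Gaussian vectors are dominated in convex order by a multiple of a Gaussian (van Handel, 2025). We need an elementary case with a sharper multiple.

**Lemma 3 (Convex domination).** *For each $b>\sqrt\kappa$ there is $\delta>0$ such that $\mathbb Ef(Z^\top\lambda)\le\mathbb Ef(bG)$ whenever $f\ge0$ is convex, $\|\lambda\|\le1$ and $\|\lambda\|_\infty\le\delta$.*

*Proof.* The coordinates of $Z^\top\lambda$ are independent and can be replaced one at a time, so assume $d=1$. Let $U=Z^\top\lambda$. As both variables are centered, it suffices to show $\mathbb E(\pm U-x)_+\le\mathbb E(bg-x)_+$ for $x\ge0$.

By Lemma 1, $\mathbb P(\pm U>x)\le e^{-x^2/2\kappa}\le\mathbb P(bg>x)$ for all $x$ beyond some $x_0(b,\kappa)$. Integrating settles $x\ge x_0$.

On $[0,x_0]$, the difference $\mathbb E(bg-x)_+-\mathbb E(g-x)_+$ has a positive minimum, because $b>1$. Since $\sum|\lambda_i|^3\le\delta$, Lindeberg's argument gives $\mathbb E(\pm U-x)_+\le\mathbb E(g-x)_++o(1)$ as $\delta\to0$, uniformly in $x$. ∎

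## B Uniform Convergence Bounds

### B.1 Sparse vectors

**Lemma 4.** *Fix $k$ and $M$. Let $a\in\mathbb R^k$ have nonzero entries and $\|a\|\le1$. Let $F$ be a nonempty set of at most $e^{Mn}$ tuples $i=(i_1,\dots,i_k)$ of distinct indices. Put $s_i=\sum_la_le_{i_l}$ and $\Omega=\omega(\{s_i:i\in F\})$. For large $n$ and any $y\in\mathbb R^n$, with probability at least $1-1/n$,*
$$\min_{i\in F}\|y+Zs_i\|\ge\sqrt{\|y\|^2+n\|a\|^2}-\sqrt\kappa\,\Omega-C\sqrt{\log n},$$
*where $C$ depends only on $k,M,\kappa$.*

*Proof.* Let $I=I(Z)$ be a minimizing tuple, and let $V_l$ be column $I_l$ of $Z$. Suppose the event $\{\|y+Zs_I\|\le x\}$ has probability at least $1/n$. It suffices to show that $x$ is at least the stated bound. For $B\subseteq[k]$, write $I_B$ and $V_B$ for the subtuples.

*Step 1: making the law of $I$ regular.* Under a uniformly random coloring of $[d]$ with $k$ colors, a given tuple has $i_l$ of color $l$ for all $l$ with probability $k^{-k}$. Fix a coloring for which our event, with this requirement on $I$ added, has probability at least $k^{-k}/n$.

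Let $p_B$ be the probability mass function of $I_B$. Since $|F|\le e^{Mn}$, we have $p_B(I_B)<e^{-(M+1)n}$ with probability at most $e^{-n}$. Discard these outcomes for every $B$. Partition what remains according to the integers $c_B=\lfloor-\log p_B(I_B)\rfloor$. There are polynomially many parts, so one part $E$ has $\mathbb P(E)\ge n^{-C}$.

Let $Q=\mathbb P(\cdot\mid E)$ and $\Delta=1+\log(1/\mathbb P(E))=O(\log n)$. Define $f(\varnothing)=0$. For $B\ne\varnothing$, let $f(B)$ be $\Delta$ plus the Shannon entropy of $I_B$ under $Q$. Then $f$ is monotone and submodular. We claim that
$$Q(I_B=i_B)\le e^{2\Delta-f(B)},\qquad \mathrm{KL}\big(\mathrm{Law}_Q(V_B)\,\big\|\,\mu^{\otimes n|B|}\big)\le f(B).\tag{6}$$

On $E$, the tuple $I_B$ takes at most $e^{c_B+1}$ values, so its entropy is at most $c_B+1$. Each value has $Q$-probability at most $e^{-c_B}/\mathbb P(E)$. This gives the first bound.

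For the second, any $|B|$ fixed distinct columns have law $\mu^{\otimes n|B|}$ under $\mathbb P$. So given $E$ and $I_B=i_B$, the density of $V_B$ with respect to that law is at most $1/(\mathbb P(E)\,Q(I_B=i_B))$. Take logarithms, average over $i_B$, and use convexity of relative entropy.

*Step 2: choosing an order.* Let $h$ maximize $\sum_l|a_l|\sqrt{2h_l}$ over
$$P=\Big\{h\in\mathbb R_+^k:\ \sum_{l\in B}h_l\le f(B)\text{ for all }B\Big\},$$
and call the maximum $R$. All $h_l$ are positive, because $P$ contains a positive vector and the square root has infinite slope at zero. Put $\gamma_l=|a_l|/\sqrt{2h_l}$, and relabel so that $\gamma_1\ge\dots\ge\gamma_k$.

By submodularity, the vector $f_l=f([l])-f([l-1])$ lies in $P$. First-order optimality of $h$ gives $\sum\gamma_lf_l\le\sum\gamma_lh_l$. Define
$$D_l=\mathbb E_Q\,\mathrm{KL}\big(\mathrm{Law}_Q(V_l\mid V_1,\dots,V_{l-1})\,\big\|\,\mu^{\otimes n}\big).$$
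The chain rule and (6) give $\sum_{l\le j}D_l\le\sum_{l\le j}f_l$ for every $j$. Summation by parts then gives $\sum\gamma_lD_l\le\sum\gamma_lf_l$. By the AM–GM inequality,
$$\sum_l|a_l|\sqrt{2D_l}\le\sum_l\gamma_l(D_l+h_l)\le2\sum_l\gamma_lh_l=R.\tag{7}$$

*Step 3: bounding $R$ by the width.* Let $\pi_l=\mathbb P(g\ge\sqrt{2h_l})$. Since $h_l=O(n)$, we have $\pi_l\ge n^{-C}e^{-h_l}$. Consider
$$N=\sum_iQ(I=i)\prod_l\pi_l^{-1}\,\mathbf 1\big\{\operatorname{sign}(a_l)G_{i_l}\ge\sqrt{2h_l}\big\},$$
which has mean one. By the coloring, two tuples in this sum can share an index only in the same position. Using (6) and $h\in P$,
$$\mathbb EN^2\le\sum_{B\subseteq[k]}\max_{i_B}Q(I_B=i_B)\prod_{l\in B}\pi_l^{-1}\le n^{C}.$$
Thus $\mathbb P(\max_i\langle G,s_i\rangle\ge R)\ge\mathbb P(N>0)\ge n^{-C}$. The maximum is 1-Lipschitz in $G$, so (F1) yields
$$R\le\Omega+C\sqrt{\log n}.\tag{8}$$

*Step 4: revealing the columns.* Work in the Hilbert space with norm $\|V\|_Q=(\mathbb E_Q\|V\|^2)^{1/2}$. Write $V_l=M_l+U_l$, where $M_l=\mathbb E_Q[V_l\mid V_1,\dots,V_{l-1}]$. Then $y,U_1,\dots,U_k$ are orthogonal, and $M_l\perp U_l$.

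Let $\nu_1,\dots,\nu_n$ be the conditional laws of the coordinates of $V_l$. Then
$$\|M_l\|_Q^2=\mathbb E_Q\sum_jm(\nu_j)^2,\qquad\|U_l\|_Q^2=\mathbb E_Q\sum_j\operatorname{sd}(\nu_j)^2,\qquad\mathbb E_Q\sum_j\mathrm{KL}(\nu_j\|\mu)\le D_l.$$
The triangle inequality gives $(\sqrt n-\|U_l\|_Q)_+^2\le\mathbb E_Q\sum_j(1-\operatorname{sd}(\nu_j))_+^2$.

Let $U_l'$ be $U_l$ stretched to norm $\max(\|U_l\|_Q,\sqrt n)$. If $U_l=0$, use a new orthogonal direction, enlarging the space if needed. By (2),
$$\|V_l-U_l'\|_Q^2=\|M_l\|_Q^2+(\sqrt n-\|U_l\|_Q)_+^2\le2\kappa D_l.$$
Consequently
$$x\ge\Big\|y+\sum_la_lV_l\Big\|_Q\ge\Big\|y+\sum_la_lU_l'\Big\|_Q-\sum_l|a_l|\sqrt{2\kappa D_l}.$$
By orthogonality, the first term on the right is at least $\sqrt{\|y\|^2+n\|a\|^2}$. Now apply (7) and (8). ∎

### B.2 Sets of exponential size

Let $\operatorname{clip}$ truncate each coordinate of a vector to $[-n^{1/4},n^{1/4}]$.

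**Lemma 5.** *Fix $M\ge1$ and $\varepsilon>0$. If $S$ is a nonempty set of at most $e^{Mn}$ unit vectors, then w.h.p.*
$$\min_{\theta\in S}\|\operatorname{clip}(A\theta)\|\ge(1-\varepsilon)\sqrt n-\sqrt\kappa\,\omega(S).$$

*Proof.* Fix a large integer $q$, to be chosen in terms of $M,\varepsilon,\mu,\tau$.

*Step 1: decomposition.* Write $\theta=(t,u)\in\mathbb R\times\mathbb R^d$. For some $j\in[q]$, the coordinates of $u$ with modulus in $(q^{-j-1},q^{-j}]$ have squared norm at most $1/q$. Call the larger coordinates the sparse part; there are $k\le q^{2j}$ of them. Call the smaller coordinates the flat part.

The *profile* of $\theta$ is the vector in $[-1,1]^{k+2}$ listing $t$, the norm of the flat part, and the sparse values. Partition $S$ into classes on which $j$ and $k$ are constant and the profiles are within $1/q$ of each other. The number of classes is bounded in terms of $q$, so we may assume $S$ is a single class.

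Let $(\bar t,\rho,a)$ be the profile of a member whose flat part is shortest. For each $\theta$, let $s_\theta$ be its sparse part with the values replaced by $a$. Let $v_\theta$ be its flat part shrunk to norm $\rho$. Then
$$\|\theta-(\bar t,s_\theta+v_\theta)\|\le2q^{-1/2},\qquad 1-1/q\le\bar t^2+\rho^2+\|a\|^2\le1.\tag{9}$$
For all $\theta,\theta'\in S$ we also have
$$\|v_\theta\|_\infty\le 1/q,\qquad\big\|v_\theta|_{\operatorname{supp}s_{\theta'}}\big\|\le\sqrt k\,q^{-j-1}\le1/q.\tag{10}$$
Hence $\|\theta-\theta'\|^2$ and $\|s_\theta-s_{\theta'}\|^2+\|v_\theta-v_{\theta'}\|^2$ differ by $O(q^{-1/2})$. By (F2), for an absolute constant $C$,
$$\Omega':=\mathbb E\max_\theta\{\langle G,s_\theta\rangle+\langle H,v_\theta\rangle\}\le\omega(S)+Cq^{-1/4}\sqrt{Mn}.\tag{11}$$

*Step 2: a Gaussian design on the flat part.* Let $Z_1$ and $\Gamma_1$ be the first rows of $Z$ and of an independent standard Gaussian matrix $\Gamma$. We apply Lemma 2, with accuracy $\varepsilon^2/8$, to
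$$\ell(\theta)=\min\{(t\zeta_1+\langle Z_1,u\rangle)^2,\sqrt n\},\qquad\ell'(\theta)=(\bar t\zeta_1+\langle Z_1,s_\theta\rangle+\langle\Gamma_1,v_\theta\rangle)^2.$$
Their second moments are bounded in terms of $\mu$ and $\tau$. So $\beta,\eta,m$ do not depend on $q$.

To check (5), note that $(y_a)\mapsto e^{-\beta\sum_ay_a^2}$ has bounded derivatives up to order three. We pass from $\ell$ to $\ell'$ as follows, with constants depending only on $\beta,m,\mu$.

- Remove the truncation, at cost at most $me^{-\beta\sqrt n}$.
- Replace each $\theta^a$ by $(\bar t,s_{\theta^a}+v_{\theta^a})$, at cost $O(q^{-1/2})$ by (9).
- Delete from each $v_{\theta^a}$ the coordinates in $\bigcup_b\operatorname{supp}s_{\theta^b}$, at cost $O(1/q)$ by (10).
- Outside that union, replace the entries of $Z_1$ by those of $\Gamma_1$ one at a time. The first two moments match, so Taylor's theorem bounds the cost by $O(\sum_a\|v_{\theta^a}\|_3^3)=O(1/q)$.
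- Restore the deleted coordinates, now paired with $\Gamma_1$, at cost $O(1/q)$.

Thus (5) holds for large $q$ and $n$. By Lemma 2 and Chebyshev's inequality, w.h.p. $|\Phi-\Phi'|\le\varepsilon^2/4$, and so
$$\min_\theta\|\operatorname{clip}(A\theta)\|\ge\min_\theta\|\bar t\zeta+Zs_\theta+\Gamma v_\theta\|-\varepsilon\sqrt n/2.\tag{12}$$

*Step 3: the auxiliary problem.* Apply (F4) conditionally on $\zeta$ and $Z$. It remains to bound from below
$$\phi=\min_\theta\{\|y+Zs_\theta\|-\langle H,v_\theta\rangle\},\qquad y=\bar t\zeta+\rho g.$$
W.h.p. $\sqrt{\|y\|^2+n\|a\|^2}\ge(1-2/q)\sqrt n$ by (9), and $\max_\theta|\langle H,v_\theta\rangle|\le2\sqrt{Mn}$ by a union bound. Condition on such $y$ and $H$.

Split $S$ into boundedly many groups on which $\langle H,v_\theta\rangle$ varies by at most $\sqrt n/q$. Apply Lemma 4 to each group; the case $k=0$ is trivial. W.h.p. this gives
$$\phi\ge(1-4/q)\sqrt n-\Psi(H),\qquad\Psi(H)=\mathbb E_G\max_{\theta\in S}\{\sqrt\kappa\langle G,s_\theta\rangle+\langle H,v_\theta\rangle\}.$$
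The function $\Psi$ is 1-Lipschitz. Since $\kappa\ge1$, adding an independent $\sqrt{\kappa-1}\,H'$ to $H$ and using Jensen's inequality gives $\mathbb E\Psi\le\sqrt\kappa\,\Omega'$. Therefore w.h.p. $\phi>(1-5/q)\sqrt n-\sqrt\kappa\,\Omega'$. Combine this with (11) and (12), and take $q$ large. ∎

### B.3 Arbitrary sets: Proof of Theorem 3

We may assume $\varepsilon\le1/2$ and $\omega(T)\le\sqrt n$. By monotone approximation we may also assume $T$ is finite. Here $C$ depends only on $\kappa$.

*Step 1: cells.* Put $j_0=\lceil\log_2n\rceil$, $J=\lceil C_0/\varepsilon\rceil$ and $r_j=\varepsilon\sqrt n\,2^{-j/2}$. By (F3), each $\theta\in T$ lies within $r_j\le\varepsilon$ of $T_j$ for some $j_0\le j<j_0+J$.

For each such $j$ and each point of $T_j$, form the cell $c$ consisting of the points of $T$ within $r_j$ of it. Write $\theta_c=(t_c,u_c)$ for its center and $\omega_c=\omega(c)\le\sqrt n$ for its width. The cells cover $T$. There are at most $e^{2^j}$ at level $j$, and at most $e^{Mn}$ in total, where $M=2^{J+1}$.

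*Step 2: widths add.* The variable $F_c=\max_{\theta\in c}\langle G,\theta-\theta_c\rangle$ has mean $\omega_c$ and is $r_j$-Lipschitz. For $x\ge2$, (F1) gives
$$\mathbb P\Big(\max_c(\omega_c-F_c)>x\varepsilon\sqrt n\Big)\le\sum_je^{2^j(1-x^2/2)}\le2e^{1-x^2/2}.$$
Hence $\mathbb E\max_c(\omega_c-F_c)\le3\varepsilon\sqrt n$.

Divide the cells into at most $1+1/\varepsilon$ groups on which $\omega_c$ varies by at most $\varepsilon\sqrt n$. Let $S_c$ be the set of centers in the group of $c$. For every cell, $\max_{\theta\in T}\langle G,\theta\rangle\ge\langle G,\theta_c\rangle+F_c$. Maximizing over a group and taking expectations gives
$$\omega(S_c)+\omega_c\le\omega(T)+4\varepsilon\sqrt n.\tag{13}$$

*Step 3: inside a cell.* Take $\delta$ from Lemma 3 with $b=\sqrt\kappa+\varepsilon$, and let $\Lambda=\{\lambda\in\mathbb R^n:\|\lambda\|\le1,\ \|\lambda\|_\infty\le\delta\}$. Since $\Lambda$ is a symmetric convex body, there is $\mathcal N\subseteq\Lambda$ with $|\mathcal N|\le(3/\varepsilon)^n$ and $\Lambda\subseteq\mathcal N+\varepsilon\Lambda$.

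The function $f_c(x)=\max_{(t,u)\in c}\langle x,u-u_c\rangle$ is nonnegative, sublinear and $r_j$-Lipschitz, and $\mathbb Ef_c(G)\le\omega_c$. Apply Lemma 3 to its exponentials, and then (F1). For $\lambda\in\Lambda$ and $x>0$, this gives
$$\mathbb P\big(f_c(Z^\top\lambda)>b\,\omega_c+bx\varepsilon\sqrt n\big)\le e^{-2^jx^2/2}.$$
Choose $x^2=4+2\log(3/\varepsilon)$. Because $2^j\ge n$, the union over all cells and all $\lambda\in\mathcal N$ has probability at most $2e^{-n}$. By sublinearity, passing from $\mathcal N$ to $\Lambda$ costs a factor $(1-\varepsilon)^{-1}$. So w.h.p., for all cells,
$$\sup_{\lambda\in\Lambda}f_c(Z^\top\lambda)\le\sqrt\kappa\,\omega_c+C\sqrt{\varepsilon n}.\tag{14}$$

*Step 4: conclusion.* W.h.p. $\|\zeta\|\le2\sqrt n$. We claim that then every $\theta=(t,u)\in c$ satisfies
$$\|A\theta\|\ge\|\operatorname{clip}(A\theta_c)\|-\sqrt\kappa\,\omega_c-C\sqrt{\varepsilon n}.\tag{15}$$
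This is trivial if $\|\operatorname{clip}(A\theta_c)\|\le\varepsilon\sqrt n$. Otherwise let $\lambda$ be the unit vector along $\operatorname{clip}(A\theta_c)$. Its entries are at most $n^{-1/4}/\varepsilon$ in modulus, so $\pm\lambda\in\Lambda$ for large $n$. Then
$$\|A\theta\|\ge\langle\lambda,A\theta\rangle\ge\|\operatorname{clip}(A\theta_c)\|-|t-t_c|\,\|\zeta\|-f_c(-Z^\top\lambda),$$
and (14) gives (15).

Finally, apply Lemma 5 to the centers of each group. With (13) and (15), w.h.p. every $\theta\in T$ has $\|A\theta\|\ge\sqrt n-\sqrt\kappa\,\omega(T)-C\sqrt{\varepsilon n}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B.4 Proof of Theorem 1

The claim is trivial when $L(w)=0$. Otherwise let
$$\theta(w)=\big(\sigma,\ \Sigma^{1/2}(w^*-w)\big)\big/\sqrt{L(w)}.$$
This is a unit vector, and $\sqrt{n\hat L(w)}=\sqrt{L(w)}\,\|A\theta(w)\|$.

Put $W'=W(\Sigma_2^{1/2}\mathcal K)+\|w^*\|_{\Sigma_2}$. Since $\Sigma^{1/2}=\Sigma_1^{1/2}+\Sigma_2^{1/2}$, the set $T(r)=\{\theta(w):w\in\mathcal K,\ L(w)\ge r^2\}$, when nonempty, satisfies
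$$\omega(T(r))\le1+\sqrt{\operatorname{rank}\Sigma_1}+W'/r.$$
If $W'=0$, apply Theorem 3 once to the union of these sets.

Otherwise fix $\varepsilon>0$, and choose $J$ with $(1+\varepsilon)^J\ge1/\varepsilon$. Apply Theorem 3 to $T(r_j)$ for $r_j=(1+\varepsilon)^jW'/\sqrt n$, $0\le j\le J$. If $\sqrt{L(w)}<r_0$, the claim holds because $\kappa\ge1$. For any other $w$, take the largest $j\le J$ with $r_j\le\sqrt{L(w)}$. Whether $j<J$ or $j=J$,
$$\sqrt{L(w)}\;W'/r_j\le W'+\varepsilon\sqrt{nL(w)}.$$
Therefore w.h.p., for all such $w$,
$$\sqrt{\hat L(w)}\ge\Big(1-\varepsilon-\varepsilon\sqrt\kappa-\sqrt{\tfrac\kappa n}\big(1+\sqrt{\operatorname{rank}\Sigma_1}\big)\Big)\sqrt{L(w)}-\sqrt{\tfrac\kappa n}\,W'.$$
Letting $\varepsilon\to0$ slowly with $n$ defines $\beta_n$. ∎

## C Lower Bounds: Proof of Theorem 2

(a) By Definition 1 and (4), there are $r$ and $\nu$, with $h=\mathrm{KL}(\nu\|\mu)<\infty$, such that
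$$\sqrt{1+r^2}>\big(\mathbb E_\nu(r-z)^2\big)^{1/2}+\sqrt{2ch}.$$
Choose $\alpha>h$ and $b>(\mathbb E_\nu(r-z)^2)^{1/2}$ so that still $\sqrt{1+r^2}>b+\sqrt{2c\alpha}$. Let every noise coordinate equal $r$.

Let $B$ be the set of $x\in\mathbb R^n$ satisfying
$$\sum_i(r-x_i)^2\le nb^2,\qquad\sum_i\log\tfrac{d\nu}{d\mu}(x_i)\le n(h+\alpha)/2.$$
The law of large numbers gives $\nu^{\otimes n}(B)\to1$. Hence $\mu^{\otimes n}(B)\ge\frac12e^{-n(h+\alpha)/2}$ for large $n$. So w.h.p. one of the $d=\lceil e^{\alpha n}\rceil$ columns, say column $j$, lies in $B$. Then
$$L(e_j)=1+r^2,\qquad\hat L(e_j)\le b^2,\qquad W(\mathcal K)\le\sqrt{2\log2d},$$
which proves (a).

If $\mu$ is symmetric, use noise $r\epsilon_i$ with independent uniform signs $\epsilon_i$. Multiplying observation $i$ by $\epsilon_i$ reduces this to the case just treated.

(b) Run the construction with $c=1$, and pick $b'>b$ with $\sqrt{1+r^2}>b'+\sqrt{2\alpha}$. Append $n^2$ further features. Their $n\times n^2$ design block has least singular value $(1+o(1))n$ w.h.p., by the standard bound for sub-Gaussian matrices. It therefore fits the residual of $e_j$ exactly, using a vector $v$ with $\|v\|\le b'/\sqrt n$.

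Let $\mathcal K_n$ be the product of the unit $\ell_1$ ball and the Euclidean ball of radius $b'/\sqrt n$. Then $(e_j,v)\in\mathcal K_n$ interpolates and has risk at least $1+r^2$, while $W(\mathcal K_n)/\sqrt n\le\sqrt{2\alpha}+b'+o(1)$. ∎

## D Computing the Constant

### D.1 Signs: Proof of Corollary 1

A law on $\{\pm1\}$ with mean $m$ has standard deviation $\sqrt{1-m^2}$. Half the left side of (2), and the relative entropy $\mathcal I(m)$, are
$$1-\sqrt{1-m^2}=\sum_{j\ge1}\frac{\binom{2j}j4^{-j}}{2j-1}m^{2j},\qquad\mathcal I(m)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}.$$
The ratio of coefficients, $2j\binom{2j}j4^{-j}$, increases in $j$. So the ratio of the series increases in $|m|$. Its value at $|m|=1$ is $\kappa=1/\log2$. Theorems 1 and 3 now give the positive statements in (a) and (b).

For sharpness take $d=n2^n$. With probability at least $1-2^n(1-2^{-n})^{d-1}\to1$, every sign vector occurs among columns $2,\dots,d$. In particular, some column $j\ge2$ equals the first. So $\ker Z$ meets $T=\{(e_i-e_1)/\sqrt2:2\le i\le d\}$. Since $\omega(T)^2\le\log d=n\log2+\log n$, this completes (b).

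For (a), take standard Gaussian noise and $w^*=(\log n)e_1$. Let $\mathcal K$ be the $\ell_1$ ball of radius $\log n+2\sqrt{\log n}$. The convex hull of the columns is the whole cube. So w.h.p. $\zeta=Zv$ for some $v$ with $\|v\|_1\le\|\zeta\|_\infty\le2\sqrt{\log n}$. Then $w=(\log n)e_j+v\in\mathcal K$ interpolates, and
$$L(w)=(2+o(1))\log^2n,\qquad W(\mathcal K)^2/n\le(2\log2+o(1))\log^2n.\qquad∎$$

### D.2 Sparse signs: Proof of Corollary 2

Let $h=\log(1/(1-p))$. Among $\lceil ne^{hn}\rceil$ columns, w.h.p. some column $j$ vanishes. With $\Sigma=I$, $\sigma=0$ and $w^*=0$, the vector $e_j$ interpolates and has risk one. The unit $\ell_1$ ball has $W^2/n\le2h+o(1)$. So no constant below $1/(2h)$ is valid, and it remains to show $\kappa\le1/(2h)$.

Let $\nu$ give the two nonzero points masses with sum $q$ and absolute difference $\delta\le q$. By the chain rule and Pinsker's inequality, it suffices to prove
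$$h\Big[\frac{\delta^2}p+\Big(1-\sqrt{(q-\delta^2)/p}\Big)_+^2\Big]\le\mathrm{kl}(q\|p)+\frac{\delta^2}{2q},$$
where $\mathrm{kl}$ is binary relative entropy and $0/0=0$. The left side is convex in $\delta^2$, so we check only $\delta=0$ and $\delta=q$.

- *Case $\delta=0$.* Only $q\le p$ matters. The right side minus the left vanishes at $q=0$, and vanishes with its derivative at $q=p$. Its second derivative has the sign of $\sqrt q/(1-q)-h/(2\sqrt p)$. It is thus first concave and then convex, hence nonnegative.
- *Case $\delta=q\le p$.* The left side exceeds its value at $\delta=0$ by $2h\sqrt{q/p}\,(1-\sqrt{1-q})$. This is at most $q/2$, since $h<0.29$ and $q\le1/4$.
- *Case $\delta=q>p$.* The left side is at most $h(1/p+1)q^2\le1.44q^2$. For $q\le1/4$ this is at most $q/2$. For $q>1/4$ it is at most $2(q-1/4)^2+q/2$, because $0.56q^2-0.5q+0.125>0$. Pinsker's inequality finishes the proof. ∎

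### D.3 Constant one: Proofs of Theorem 4 and Corollary 3

*Proof of Theorem 4.* By Theorems 1 and 2(b), we must show that (3) is equivalent to $\kappa=1$. For $a,b\ge0$,
$$(a-b)_+^2=\sup_{0<t<1}\Big\{ta^2-\frac t{1-t}b^2\Big\}.$$
Combining this with (4), we see that $\kappa=1$ if and only if
$$\mathrm{KL}(\nu\|\mu)+\frac t{2(1-t)}\mathbb E_\nu(z-r)^2\ge\frac{t(1+r^2)}2\qquad\text{for all }\nu,r,t.$$
By the Gibbs principle, this says that for all $r$ and $t$,
$$\mathbb E\exp\Big(-\frac{t(z-r)^2}{2(1-t)}\Big)\le e^{-t(1+r^2)/2}.$$
Substituting $x=\sqrt t\,r$ turns this into (3). ∎

*Proof of Corollary 3.* (a) For fixed $x$, Taylor expansion in $\sqrt t$ (Mehler's formula) gives
$$\frac{\varphi_t(x)}{\varphi(x)}=1+\frac{\mathbb Ez^3}6(x^3-3x)\,t^{3/2}+\frac{\mathbb Ez^4-3}{24}(x^4-6x^2+3)\,t^2+O(t^{5/2}).$$
The right side of (3) is $1+t^2/4+O(t^3)$. So $\mathbb Ez^3=0$, and $(\mathbb Ez^4-3)(x^4-6x^2+3)\le6$ for all $x$. The quartic has range $[-6,\infty)$, which gives the claim.

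(b) The mixture has fourth moment $3-2p^2$, so $p\le1/\sqrt2$ is necessary.

For sufficiency, put $u=pt$. Using $\log\cosh y=\max_m\{my-\mathcal I(m)\}$, the logarithm of the left side of (3) equals
$$D(u)=-\frac12\log(1-u)-\frac u{2(1-u)}+\max_{|m|\le1}\Big\{\frac{m^2}{2(1-u)}-\mathcal I(m)\Big\},$$
and $D(0)=0$. At the maximizer, $q=m^2$ satisfies
$$\frac u{1-u}=\frac q3+\frac{q^2}5+\frac{q^3}7+\dots\ge\frac{q/3}{1-3q/5}.$$
Hence $q\le3u/(1+0.8u)$. For $u<1/\sqrt2$, the envelope theorem gives
$$D'(u)=\frac{q-u}{2(1-u)^2}\le\frac{u(1-0.4u)}{(1+0.8u)(1-u)^2}\le\frac u{1-\sqrt2\,u}.$$
The last step uses $\sqrt2>1.4$ and
$$(1+0.8u)(1-u)^2-(1-0.4u)(1-1.4u)=u(0.6-1.16u+0.8u^2)\ge0.$$
Therefore, for $p\le1/\sqrt2$,
$$D(pt)\le\int_0^{t/\sqrt2}\frac{u\,du}{1-\sqrt2\,u}=-\frac{t+\log(1-t)}2,$$
which is (3). ∎
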